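# Randomness and Correlation in Unknown Finite-State Behaviours

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that must interact with strangers can hypothesise a set of behaviours, or types, and plan against its beliefs over them. We determine what payoff this method, or any other, can secure when the true behaviours are unknown automata with $n$ hidden states and random transitions. Against one automaton whose play has entropy $h$ per round, an agent limited to $n^{1+\alpha}$ rounds or bits of memory, $0<\alpha\le 1$, secures in the limit exactly $V(h/\alpha)$. Here $V$ is the value of the game under an entropy bound. Thus, not knowing the type multiplies the other player's randomness by $1/\alpha$. This holds in every finite episodic stochastic game, and the value is attained with posterior beliefs over an explicit type space that need not contain the truth. Correlation is much harder to conceal. Several automata with arbitrarily correlated types and unlimited private randomness can hide only $O(\sqrt{nT}\log n)$ nats of correlation in $T$ rounds, which is tight up to logarithmic factors for $T$ between $n$ and about $n^3$. A team therefore loses the benefit of correlation after about $n\log^2 n$ rounds, long before its members can be predicted.

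## 1. Introduction

Game theory has two classical accounts of a player with limited means. In one, the player has limited memory and is modelled as a finite automaton (Ben-Porath, 1993; Neyman, 1997). In the other, the player has limited randomness (Neyman and Okada, 2000; Gossner and Vieille, 2002). In artificial intelligence, limits of this kind are the reason to hope that an unfamiliar agent can be modelled at all. The *type-based method* acts on this hope: it fixes a set of candidate behaviours, weighs them by the observed actions, and plans with the resulting predictions.

Albrecht et al. (2016) examined the foundations of this method, including what happens when the hypothesised types are wrong and when the types of different players are correlated. Their guarantees are asymptotic or concern task completion. They leave open finite-time bounds, an optimality analysis for payoffs, and the question of how large a type space must be.

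This article takes up these questions for behaviours with $n$ hidden memory states. If the behaviours are deterministic, there are $\exp(O(n\log n))$ of them, so ignorance of the type matters for at most about $n\log n$ rounds. If transitions are random, there are about $n^2$ real parameters, and the same reasoning applies only after about $n^2$ rounds. What can our agent secure in between? Can types that are all wrong achieve it? And for how long can a team profit from having correlated types?

After discussing related work in Section 2 and the model in Section 3, we give the following answers:

- **Section 4** constructs a type space of size $\exp(n^{1+\alpha+o(1)})$ that explains every history nearly as well as any $n$-state behaviour, up to a factor $1/\alpha$ in log-likelihood (Theorem 1).

- **Section 5** determines the limiting payoff that can be secured against one unknown behaviour, as a function of its randomness and of our time and memory (Theorem 2). In matching pennies, for instance, an automaton that uses half a bit per round can remain essentially unexploitable for $n^{3/2}$ rounds, and for no larger power of $n$.

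- **Section 6** bounds the correlation that a team can conceal, with no limit on its randomness (Theorem 3). The payoff we can secure rises from the correlated to the independent minimax value between $n$ and about $n\log^2 n$ rounds (Theorem 4).

Section 7 concludes. Our results concern information, and the strategies are not computationally efficient.

## 2. Related Work

### 2.1. Bounded Behaviours in Game Theory

Kalai and Lehrer (1993) show that Bayesian predictions merge with the truth under an absolute continuity assumption. Neyman and Okada (1999, 2000) obtain quantitative results from entropy. They determine the limiting value of a repeated matrix game when one player's strategy has bounded entropy, and they treat deterministic automata by counting them. Gossner and Vieille (2002) obtain the corresponding value for a player with a biased coin. In these results, the entropy bound covers all of our uncertainty, including any lottery over automata. In our setting it covers only the randomness used during play, and the automaton is chosen adversarially.

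Ben-Porath (1993) and Neyman (1997) study the memory needed to exploit a deterministic automaton. Gossner et al. (2016), the closest work to Section 6, show that a correlated pair of $n$-state automata resembles one automaton of size about $n\log n$. For random transitions, we know of no earlier bound on concealed correlation below the parameter count.

### 2.2. Hidden-State Behaviours in Artificial Intelligence

Carmel and Markovitch (1999) use deterministic automata as types. An automaton with random transitions that ignores our actions is a hidden Markov model. For these, Sharan et al. (2018) predict from short windows, with an error bound that does not vanish when $T$ is polynomial in $n$. Han et al. (2024) bound the cumulative error by $O(n^2\log(T/n^2))$ once $T$ exceeds a constant multiple of $n^2$. Neither result determines what can be achieved in fewer than $n^2$ rounds.

Several ingredients of our proofs are known. Lemma 1 builds on the principle that importance sampling needs about as many samples as the typical likelihood ratio (Chatterjee and Diaconis, 2018). Lemma 2 is a supporting-line form of the Neyman–Okada argument, similar to the substitution step of Vovk (1998). Lemma 3 combines approachability (Blackwell, 1956) with the interval algorithm (Han and Hoshi, 1997). Charging an observer's memory against the entropy of a block follows Neyman and Okada (2009). Theorem 3 combines the pinning argument of Montanari (2008) and Raghavendra and Tan (2012) with the information accounting used for secret keys (Maurer, 1993; Ahlswede and Csiszár, 1993).

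## 3. Model and Algorithm

Logarithms are natural unless a base is shown. We write $\mathrm{Ent}$ for Shannon entropy, $I$ for mutual information, $[n]=\{1,\dots,n\}$ and $\Lambda=\lceil\log n\rceil$. The game is fixed, and constants may depend on it.

### 3.1. Episodic Stochastic Game

**Definition 1.** An *episodic stochastic game* consists of:

- a finite state space $S$ with initial state $s^0$;
- our agent $i$ and other players $j=1,\dots,J$, with finite action sets $A_i$ and $A_j$, where $|A_j|\ge2$, and joint action set $A$;
- transition probabilities $p(s'|s,a)$ and our payoff $u(s,a)\in[0,1]$;
- an episode length $D$, such that the state returns to $s^0$ after every $D$ rounds.

Players act simultaneously, states and actions are public, and players keep their memories between episodes. The history at time $t$ is $H^t=\langle s^0,a^0,\dots,s^t\rangle$. The interaction lasts $T$ rounds, where $T$ is a multiple of $D$. Repeated matrix games are the case $D=1$. Until Section 6 there is one other player, $j$.

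### 3.2. Finite-State Types

**Definition 2.** An *$n$-state type* $\theta$ has a hidden memory $m\in[n]$ with initial distribution $\mu$. In each round it draws its action from $\rho(\cdot|m,s)$, observes the joint action $a$, and draws its next memory from $W(\cdot|m,s,a)$. All draws are private.

Let $\pi_j(H^t,a_j,\theta)$ be the conditional probability that $\theta$ plays $a_j$ after $H^t$. The *likelihood* and the *surprise* of a history are

$$L(H^T|\theta)=\prod_{t<T}\pi_j(H^t,a_j^t,\theta),\qquad \ell(H^T|\theta)=-\log L(H^T|\theta).$$

Summing over memory paths gives $L(H^T|\theta)=\sum_m\mu(m)f_0(m)$, where $f_T\equiv1$ and

$$f_t(m)=\rho(a_j^t|m,s^t)\sum_{m'}W(m'|m,s^t,a^t)\,f_{t+1}(m').\tag{1}$$

**Definition 3.** A type $\theta$ has *entropy at most $h$* over $T$ rounds if $\mathbb E\,\ell(H^T|\theta)\le hT$ when it plays against any strategy of our agent.

**Definition 4.** The *secured payoff* is

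$$\mathrm{val}(n,h,T,M)=\sup_\sigma\inf_\theta\ \mathbb E_{\sigma,\theta}\Big[\frac1T\sum_{t<T}u(s^t,a^t)\Big].$$

Here $\theta$ ranges over $n$-state types of entropy at most $h$. The strategy $\sigma$ ranges over behaviours of our agent with at most $2^M$ memory states and unlimited randomness.

Our benchmark is defined from a single episode. For $\lambda\ge0$ and $h>0$, let

$$c(\lambda)=\min_x\max_\sigma\ \mathbb E_{\sigma,x}\Big[\frac1D\sum_{t<D}\big(u(s^t,a^t)+\lambda\,\mathrm{Ent}(x(H^t,\cdot))\big)\Big],\qquad V(h)=\sup_{\lambda\ge0}\{c(\lambda)-\lambda h\},\tag{2}$$

where $x$ and $\sigma$ are behavioural strategies of $j$ and $i$ for one episode. The number $c(0)$ is the ordinary minimax value, and

$$c(0)\le c(\lambda)\le\min\{1,\ c(0)+\lambda\log|A_j|\}.$$

Hence $V$ is bounded, convex, non-increasing and continuous on $(0,\infty)$, and it equals $c(0)$ for $h\ge\log|A_j|$. We set $V(\infty)=c(0)$. For $D=1$, $V$ is the value found by Neyman and Okada (2000), written for the unrestricted player.

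### 3.3. Planning with Hypothesised Types

Algorithm 1 uses the product posterior of Albrecht et al. (2016), but replaces their best response with a different planning step. It looks for a strategy under which a low payoff must be accompanied by a large surprise.

---

**Algorithm 1** Type-based planning with a price on surprise

**Parameters:** finite type space $\Theta^*$ with positive action probabilities, price $\lambda\ge0$, window length $B$ (a multiple of $D$)

Every $B$ rounds, discard the history and restart all types. At the start of each episode:

1. For each continuation $\hat H$ of the retained history within the episode, predict
$$\hat x(\hat H,a_j)=\sum_{\theta^*\in\Theta^*}\Pr(\theta^*|\hat H)\,\pi_j(\hat H,a_j,\theta^*),\qquad \Pr(\theta^*|\hat H)\propto L(\hat H|\theta^*).$$
2. Play a behavioural strategy $\sigma$ for the episode that maximises
$$\min_x\ \mathbb E_{\sigma,x}\Big[\frac1D\sum_t\big(u(s^t,a^t)-\lambda\log\hat x(\hat H^t,a_j^t)\big)\Big].\tag{3}$$

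---

The algorithm remembers only the current window, which takes at most $B\log_2(|S||A|)$ bits.

## 4. Sparse Type Spaces

How many types must we hypothesise? A fine grid over all update rules has more than $\exp(n^2)$ elements. In this section we give each memory state only about $n^\alpha$ preferred successors.

Fix $\alpha\in(0,1]$ and put

$$r=1/\alpha,\qquad \eta=1/\Lambda,\qquad G=(n\Lambda)^\alpha,\qquad d=\lceil4r^2\Lambda^3G\rceil.$$

**Definition 5.** The *sparse type space* $\Theta^*_\alpha$ consists of all $n$-state types with the following properties. The initial memory is deterministic. Every action probability $\rho^*(a_j|m,s)$ is a positive multiple of $1/(|A_j|\Lambda)$. Every distribution $W^*(\cdot|m,s,a)$ has the form

$$\nu^*(m')=\frac\eta n+(1-\eta)\frac{|\{l:z_l=m'\}|}{d}\qquad\text{for some }z_1,\dots,z_d\in[n].\tag{4}$$

Counting these choices gives $\log|\Theta^*_\alpha|=O(n^{1+\alpha}\Lambda^5)$ for fixed $\alpha$.

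**Theorem 1.** Let $n$ be sufficiently large. For every $T$, every history $H^T$ and every $n$-state type $\theta$, there is $\theta^*\in\Theta^*_\alpha$ with

$$\ell(H^T|\theta^*)\le\frac1\alpha\,\ell(H^T|\theta)+\frac{7T}{\Lambda}.\tag{5}$$

The proof distinguishes two kinds of transition. If no successor explains the future much better than the average successor, a sample of successors will do. Otherwise the transition is already very surprising under $\theta$, and we can afford to jump to the best successor using the uniform part of (4).

**Lemma 1.** Let $\nu$ be a distribution on $[n]$, let $v:[n]\to[0,\infty)$, and put $\bar v=\sum_m\nu(m)v(m)$. Define $\nu^*$ by (4), with $z_1,\dots,z_d$ drawn independently from $\nu$. Then $\sum_m\nu^*(m)v(m)^r$ is always at least $(\eta/n)\bar v^r$. With probability at least $1-n^{-2}$, it is at least $(1-\eta)^2\bar v^r$.

*Proof.* The case $\bar v=0$ is trivial, so scale $v$ to have $\bar v=1$. Then $\max v\ge1$, and the uniform part of (4) gives the first claim. If $\max v\ge G$, the same part gives at least $(\eta/n)G^r=1$, which proves the second claim.

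Otherwise, the variables $v(z_l)/G$ lie in $[0,1]$ and have mean $1/G$. By the multiplicative Chernoff bound,

$$\Pr\Big[\frac1d\sum_lv(z_l)<1-\frac\eta r\Big]\le\exp\Big(-\frac{\eta^2d}{2r^2G}\Big)\le n^{-2}.$$

Outside this event, the inequalities of Jensen and Bernoulli give $\frac1d\sum_lv(z_l)^r\ge(1-\eta/r)^r\ge1-\eta$. The sample has weight $1-\eta$ in (4). □

*Proof of Theorem 1.* Let $Q=|A_j|\Lambda$. For each $(m,s)$, the integers $\lfloor(Q-|A_j|)\rho(a_j|m,s)\rfloor+1$ sum to at most $Q$. Increase one of them until they sum to $Q$, and divide by $Q$. This gives an admissible action rule $\rho^*\ge(1-\eta)\rho$.

Obtain each row of $W^*$ by sampling from the corresponding row of $W$. The functions $f_t$ in (1) do not depend on these samples. Call round $t$ *bad* if the second bound of Lemma 1 fails for $v=f_{t+1}$ and one of the $n$ rows $W(\cdot|m,s^t,a^t)$. Each round is bad with probability at most $1/n$. We can therefore fix samples for which at most $T/n$ rounds are bad.

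Define $f^*_t$ by (1), using $\rho^*$ and $W^*$. Suppose that $f^*_{t+1}\ge\kappa f_{t+1}^r$ pointwise. If round $t$ is not bad, then

$$f^*_t(m)\ge\kappa(1-\eta)^3\rho(a_j^t|m,s^t)\Big(\sum_{m'}W(m'|m,s^t,a^t)f_{t+1}(m')\Big)^r\ge\kappa(1-\eta)^3f_t(m)^r,$$

because $\rho\ge\rho^r$. In a bad round, the same bound holds with an additional factor $\eta/n$. Backward induction from $f^*_T=f_T=1$ gives

$$f_0^*\ge(1-\eta)^{3T}(\eta/n)^{T/n}f_0^r.$$

Start $\theta^*$ in a memory state that maximises $f_0$. Since $\max f_0\ge L(H^T|\theta)$ and $1-\eta\ge e^{-2\eta}$, we obtain

$$\ell(H^T|\theta^*)\le r\,\ell(H^T|\theta)+6\eta T+\frac Tn\log(n\Lambda).$$

This implies (5) for large $n$. □

The type $\theta^*$ may depend on the history, and it need not resemble $\theta$ on other histories. This is enough for the product posterior, whose cumulative surprise exceeds that of the best hypothesised type by at most $\log|\Theta^*_\alpha|$.

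## 5. Payoffs against Limited Randomness

Theorem 1 loses a factor $1/\alpha$. We now show that this is exactly the factor by which an unknown type can inflate its randomness.

**Theorem 2.** Fix a game with one other player, and fix $h>0$. Let $n\to\infty$, with $T=T_n\ge n$ and $M=M_n\ge n$ such that

$$\min\Big\{1,\ \frac{\log\min\{T,M\}}{\log n}-1\Big\}\longrightarrow\alpha\in[0,1].$$

Then $\mathrm{val}(n,h,T,M)\to V(h/\alpha)$, where $h/0=\infty$. For suitable parameters, Algorithm 1 with a sparse type space comes arbitrarily close to this value.

**Example 1.** In matching pennies, our agent receives 1 for matching the other player's action and 0 otherwise. Here $c(\lambda)=\min\{1,\frac12+\lambda\log2\}$. If the other player uses $b\in(0,1)$ bits per round, the secured payoff tends to

$$\max\Big\{\frac12,\ 1-\frac b{2\alpha}\Big\}.$$

It stays at $1/2$ up to $n^{1+b}$ rounds and then rises continuously in the exponent. At $n^2$ rounds it reaches $1-b/2$, the payoff we could secure if the type were known.

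Section 5.1 proves the guarantee in Theorem 2, and Sections 5.2 to 5.4 prove the converse.

### 5.1. Guarantee of the Algorithm

**Lemma 2.** The maximum of (3) over $\sigma$ is at least $c(\lambda)$.

*Proof.* The expression inside the expectation defines a finite zero-sum game with perfect recall. By the minimax theorem and the equivalence of mixed and behavioural strategies (Kuhn, 1953), we may exchange the maximum and minimum. At each history, the expectation of $-\log\hat x$ under $x$ is at least the entropy of $x$. The resulting value is therefore at least $c(\lambda)$. □

Run Algorithm 1 with $\Theta^*_{\alpha'}$ and $B\le T$ against a type $\theta$ of entropy at most $h$. Given the history before an episode, $\theta$ acts in that episode as some behavioural strategy $x$. Lemma 2 therefore gives

$$\mathbb E\sum_{t<T}u(s^t,a^t)\ge c(\lambda)T-\lambda\,\mathbb E\sum_{t<T}\big(-\log\hat x(\hat H^t,a_j^t)\big).\tag{6}$$

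Within a window, the product of the predictions $\hat x$ is the average likelihood of the hypothesised types. The product of the true probabilities $\pi_j$ is the likelihood of an $n$-state type, namely $\theta$ started from the conditional distribution of its memory. We can thus apply Theorem 1 to each of the at most $2T/B$ windows. The true surprises of the windows add up to $\ell(H^T|\theta)$, so (6) yields

$$\mathbb E\,\frac1T\sum_{t<T}u(s^t,a^t)\ge c(\lambda)-\lambda\Big(\frac h{\alpha'}+\frac7\Lambda+\frac{2\log|\Theta^*_{\alpha'}|}B\Big).\tag{7}$$

Suppose that $\alpha>0$, and fix $\alpha'\in(0,\alpha)$. Take the largest admissible $B\le T$ that fits in $M$ bits. Then $B\ge n^{1+\alpha-o(1)}$, so the last two terms of (7) vanish. Taking the supremum over $\lambda$ and letting $\alpha'\uparrow\alpha$ gives $\liminf\mathrm{val}\ge V(h/\alpha)$. If $\alpha=0$, take $\lambda=0$ and $B=D$.

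### 5.2. Playing from a Seed

For the converse, we first show how the other player can hold us close to $V$ using a fixed number of uniform bits.

**Lemma 3.** Let $0<h'<h''$ and $\gamma>0$. There are a multiple $N$ of $D$, an integer $k\ge1$ with $k\log2\le h''N$, and deterministic $N$-round strategies $\tau_z$, $z\in\{0,1\}^k$, with the following property. If $z$ is uniform and hidden, no strategy of our agent has expected average payoff above $V(h')+\gamma$ against $\tau_z$.

*Proof.* We first define a randomised strategy $\xi$ for $K$ episodes, with $N=KD$. For episode $l$, let $U_l$ be our average payoff and $Z_l$ the average surprise of $j$'s actions under $\xi$. Put

$$X_l=(U_l-V(h'),\ Z_l-h'),\qquad R_l=X_1+\dots+X_l,\qquad R_0=0.$$

Let $(r_1,r_2)=R_{l-1}^+$ be the coordinatewise positive part. If $r_1>0$, then in episode $l$ the strategy $\xi$ plays a minimiser in (2) for $\lambda=r_2/r_1$. If $r_1=0$, it plays deterministically.

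In the first case, $c(\lambda)-\lambda h'\le V(h')$. In the second, $Z_l=0$. In both cases, $\mathbb E[R_{l-1}^+\cdot X_l\mid\text{past}]\le0$ against every strategy of our agent. Since $y\log^2y\le1$ on $[0,1]$, we also have $\mathbb E|X_l|^2\le C$ for a constant $C$ independent of $K$. The inequality $|R_l^+|^2\le|R_{l-1}^++X_l|^2$ now gives $\mathbb E|R_K^+|^2\le CK$.

Thus our expected average payoff against $\xi$ is at most $V(h')+\sqrt{C/K}$. Put $\varepsilon=(h''-h')/2$, and call a history *typical* if $L(H^N|\xi)\ge e^{-(h'+\varepsilon)N}$. By Markov's inequality, the history is atypical with probability at most $C/(\varepsilon^2K)$.

Let $k=\lfloor h''N/\log2\rfloor$, and identify $z$ with a multiple of $2^{-k}$ in $[0,1)$. The strategy $\tau_z$ maintains a half-open interval, initially $[0,1)$. In each round, it divides the interval among the actions in the proportions prescribed by $\xi$. It plays the action whose part contains $z$, and retains that part.

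The seeds consistent with a history are those in an interval of length $L(H^N|\xi)$. They have probability at least $L(H^N|\xi)-2^{-k}$. Hence every typical history retains at least a fraction $1-2e^{-\varepsilon N}$ of its probability under $\xi$. The two distributions of histories therefore differ in total variation by at most $C/(\varepsilon^2K)+2e^{-\varepsilon N}$. Taking $K$ large proves the lemma. □

### 5.3. Stretching the Seeds

Fix $N$, $k$ and the strategies $\tau_z$, and fix $\beta>0$. We construct types that generate their seeds from only a fraction $\beta$ of the randomness that uniform seeds would need.

A *stage* consists of $N$ rounds and uses one seed. A *word* consists of $q$ seeds, or $w=kq$ bits, and lasts $q$ stages. A *run* consists of $\Lambda$ words. In this construction, let $d=\lceil n^\beta\rceil$.

For a function $F:\{0,1\}^w\times[d]\to\{0,1\}^w$, the type $\theta_F$ generates words $y_1,y_2,\dots$ as follows. The first word of each run is uniform. Every other word is

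$$y_l=F(y_{l-1},\iota_l),\qquad\iota_l\text{ uniform on }[d].$$

In each stage, $\theta_F$ plays $\tau_z$, where $z$ is the current seed.

The index $\iota_l$ is never stored, because it is only the random choice of a transition. The memory holds the current word, the positions within the word and the run, and the history of the current stage. This needs at most $C_Nq\Lambda2^{kq}$ states, for a constant $C_N$. Choose the largest $q$ for which this is at most $n$. Then $2^w=n^{1-o(1)}$.

Every possible history is consistent with at least one sequence of random choices. For $T\ge n$, it follows that

$$\ell(H^T|\theta_F)\le\Big(\frac T{qN}+1\Big)\log d+\Big(\frac T{qN\Lambda}+1\Big)\log n\le(\beta h''+o(1))\,T.\tag{8}$$

However, the words have nearly full entropy for an observer who does not know $F$.

**Lemma 4.** If $F$ is uniformly random, then any $R$ consecutive words beginning at the start of a run have joint entropy at least

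$$\Big(1-\frac{\Lambda R}{2^wd}\Big)Rw\log2.$$

*Proof.* Runs are independent and identically distributed given $F$, so it suffices to consider $y_1,\dots,y_R$. A word that does not begin a run has the *address* $(y_{l-1},\iota_l)$. Call it *stale* if an earlier word had the same address.

Let $\mathcal G_l$ consist of the words before $l$ and the indices up to $l$. It determines whether word $l$ is stale. If word $l$ is not stale, it is uniform given $\mathcal G_l$.

If word $l-1$ is not stale, the address of word $l$ is uniform given $\mathcal G_{l-1}$, which determines all earlier addresses. So the probability that word $l$ is stale while word $l-1$ is not is at most $R/(2^wd)$. The first word of a run is never stale. A union bound over the run shows that each word is stale with probability at most $\Lambda R/(2^wd)$. The claim follows from the chain rule and $\mathrm{Ent}(y_l|y_1,\dots,y_{l-1})\ge\mathrm{Ent}(y_l|\mathcal G_l)$. □

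### 5.4. Limits of Any Agent

*Proof of the converse in Theorem 2.* If $\alpha=1$, apply Lemma 3 with $h''=h$ and draw a fresh seed in each stage. This type has constantly many states. Taking $h''$ slightly smaller absorbs the last incomplete stage, so its entropy is at most $h$ for large $T$. Letting $h'\uparrow h$ and $\gamma\downarrow0$ gives $\limsup\mathrm{val}\le V(h)$.

Now let $\alpha<1$. Fix $0<h'<h''<h/\alpha$ and $\gamma>0$, and choose $\alpha<\beta'<\beta$ with $\beta h''<h$. By (8), every $\theta_F$ has entropy at most $h$ for large $n$. We bound the payoff of an arbitrary agent against a uniformly random $F$.

Extend play to the end of the current word, which changes the average payoff by $o(1)$. Divide time into blocks of $B=n^{1+\beta'+o(1)}$ rounds, each consisting of whole runs, with a possibly shorter last block. Then $\delta=\Lambda B/(2^wd)\to0$. Also $\min\{T,M\}=o(B)$, so either there is only one block or $M=o(B)$.

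Consider a block with seeds $z_1,\dots,z_g$. Let $Y_l$ be our agent's memory at the start of its $l$-th stage, and put

$$\Delta_l=k\log2-\mathrm{Ent}(z_l|Y_l).$$

The memory $Y_l$ is generated from $Y_1,z_1,\dots,z_{l-1}$ and the independent randomness of our agent and the environment. Hence $\mathrm{Ent}(z_l|Y_l)\ge\mathrm{Ent}(z_l|Y_1,z_1,\dots,z_{l-1})$. By Lemma 4,

$$\sum_{l\le g}\Delta_l\le\delta gk\log2+I(Y_1;z_1,\dots,z_g).$$

The last term is zero in the first block and at most $M\log2$ in every other block. Therefore the average of $\Delta_l$ over all stages tends to zero, uniformly over agents.

Given $Y_l$, our agent follows a fixed randomised strategy during stage $l$. Against a uniform seed, it would earn at most $V(h')+\gamma$. The number $\Delta_l$ is the expected relative entropy between the conditional law of the seed and the uniform law. By the inequalities of Pinsker and Jensen, the expected average payoff in the stage is at most

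$$V(h')+\gamma+\sqrt{\Delta_l/2}.$$

Averaging over stages shows that some $F$ holds the agent to $V(h')+\gamma+o(1)$. Let $h'\uparrow h/\alpha$ and $\gamma\downarrow0$. □

The same construction shows that the sparse type space cannot be made substantially smaller.

**Corollary 1.** Fix $\alpha\in(0,1]$. Any sequence of finite type spaces $\Theta^*$ that satisfies the conclusion of Theorem 1 has $\log|\Theta^*|\ge n^{1+\alpha-o(1)}$, even if its types are arbitrary programmes.

*Proof.* Take $N=k=1$, and let $\theta_F$ play its bits as two distinct actions while our agent plays a constant action. Fix $0<\beta'<\beta<\alpha$, and let $T=n^{1+\beta'+o(1)}$ cover whole words. By Lemma 4, the uniform mixture over $\Theta^*$ has expected surprise at least $(1-o(1))T\log2$. By (5) and (8), with $h''=\log 2$, its surprise is at most $(\beta/\alpha+o(1))T\log2+\log|\Theta^*|$. Thus $\log|\Theta^*|=\Omega(T)$. Let $\beta'\uparrow\alpha$. □

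## 6. Correlated Types

We now allow $J\ge2$ other players and remove the entropy bound. Their $n$-state types are drawn once, from a finitely supported distribution $\Upsilon$ that may be arbitrarily correlated. Each player then randomises privately, and our agent has unlimited memory.

In Section 5, one automaton drew on a secret table with up to $n^2$ entries. If several automata share such a table, can they use it to coordinate for equally long?

### 6.1. Concealed Correlation

**Definition 6.** The *total correlation* of $X=(X_1,\dots,X_J)$ given $Y$ is

$$\mathrm{Cor}(X|Y)=\sum_j\mathrm{Ent}(X_j|Y)-\mathrm{Ent}(X|Y).$$

This is the expected relative entropy between the conditional law of $X$ and the product of its marginals. In particular, $\mathrm{Cor}(a^t_{-i}|H^t)$ measures how correlated the other players' actions are for an observer who knows $\Upsilon$ but not the realised types.

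**Theorem 3.** There is a constant $C$, depending only on the game, such that for all $T\ge n\ge2$, every $\Upsilon$ and every strategy of our agent,

$$\sum_{t<T}\mathrm{Cor}(a^t_{-i}|H^t)\le C\sqrt{nT}\,\log n.$$

The proof gives an imaginary observer a few sample transitions from every memory state. After these samples, a further transition of one player can say little about the memories of the others, because those memories hold only $O(\log n)$ nats.

*Proof.* We use three facts, each obtained by expanding the entropies:

$$\mathrm{Cor}(X|Y)=\mathrm{Cor}(X_{-j}|Y)+I(X_{-j};X_j|Y),\tag{9}$$

$$\mathrm{Cor}\big((m_j,a_j)_j\,|\,Y\big)\ge\mathrm{Cor}(a_{-i}|Y)+\mathrm{Cor}\big((m_j)_j\,|\,Y,a_{-i}\big),\tag{10}$$

$$\mathrm{Cor}(a_{-i}|Y)\le\mathrm{Cor}(a_{-i}|Y,\Psi)+J\,I(a_{-i};\Psi|Y).\tag{11}$$

Inequality (10) uses $\mathrm{Ent}(m_j|Y,a_j)\ge\mathrm{Ent}(m_j|Y,a_{-i})$. Inequality (11) uses $I(a_j;\Psi|Y)\le I(a_{-i};\Psi|Y)$.

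A *table* of player $j$ lists an action for every $(m,s)$ and a successor for every $(m,s,a)$, drawn independently from the rules of its type. A profile of tables takes at most $\exp(C_1n\log n)$ values, for a constant $C_1$. Let $\psi^1,\dots,\psi^K$ be profiles of tables that, given the types, are independent of each other and of the play. Write $\Psi_r=(\psi^1,\dots,\psi^r)$, with $\Psi_0$ empty.

We may assume that our strategy is behavioural. Let $X_j$ denote the private variable of player $j$, initially its memory, and let $P$ denote the public record. Generate each round in three steps:

1. In turn, each player $j$ draws a fresh table, uses it to replace $X_j=m_j$ by $(m_j,a_j)$, and discards it.
2. The actions $a_{-i}$ are added to $P$, and each $X_j$ returns to $m_j$. Our action and the next state are then added to $P$.
3. In turn, each player $j$ draws a fresh table, uses it to update $m_j$, and discards it.

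This reproduces the law of the play. For each $r<K$, we follow the potential $\mathrm{Cor}(X|P,\Psi_r)$. It is non-negative and initially at most $J\log n$.

Consider a move of player $j$ in step 1 or 3, using the fresh table $\chi$. The new value of $X_j$ is a function of $(X_j,P,\chi)$. By (9) and data processing, the potential increases by at most $I(X_{-j};\chi\,|\,X_j,P,\Psi_r)$, where $X$ and $P$ are taken before the move. The joint law of $(X,P,\Psi_r,\chi)$ is unchanged if $\chi$ is replaced by player $j$'s table in $\psi^{r+1}$. So the increase is at most

$$I(X_{-j};\psi^{r+1}\,|\,X_j,P,\Psi_r).$$

By the chain rule, these bounds sum over $r<K$ to at most $\mathrm{Ent}(X_{-j})\le J\log(n|A|)$.

In step 2, revealing $a^t_{-i}$ lowers the potential by at least $\mathrm{Cor}(a^t_{-i}|H^t,\Psi_r)$, by (10). Our action and the next state are independent of $(X,\Psi_r)$ given the public record, so revealing them leaves the potential unchanged.

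There are $2JT$ moves in steps 1 and 3. Summing over time and averaging over $r$, we find some $r<K$ with

$$\sum_{t<T}\mathrm{Cor}(a^t_{-i}|H^t,\Psi_r)\le J\log n+\frac{2J^2T\log(n|A|)}K.$$

It remains to remove the samples. The chain rule gives

$$\sum_{t<T}I(a^t_{-i};\Psi_r|H^t)\le\mathrm{Ent}(\Psi_r)\le C_1Kn\log n.$$

Apply (11) and take $K=\lceil\sqrt{T/n}\rceil$. □

For deterministic types, counting bounds the total correlation by $O(n\log n)$ at every horizon. With random transitions, the growth in $T$ is real:

**Example 2.** Two players with actions $\{0,1\}$ share a uniformly random function $F:\{0,1\}^b\times\{0,1\}^k\to\{0,1\}$, where $k\le b$. They repeat a cycle of $b+k+1$ rounds.

First, player 1 plays $b$ uniform bits $y$, which both record, while player 2 plays 0. On the last of these transitions, each player $j$ draws a uniform $x_j\in\{0,1\}^k$ and replaces $y$ by $(x_j,F(y,x_j))$. Each then plays $x_j$ and notes whether the two strings agree. In the final round, both play their stored bit if $x_1=x_2$, and both play 0 otherwise. This needs at most $(2b+1)2^{b+2}$ states.

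The first time an entry of $F$ is played, it contributes $\log2$ to the total correlation. Each cycle plays a given entry with probability $2^{-b-2k}$. Hence $2^{b+2k}$ cycles give total correlation at least $(1-1/e)2^{b+k}\log2$.

Choose $b$ maximal with $(2b+1)2^{b+2}\le n$, and then $k\le b$ maximal with $(2b+1)2^{b+2k}\le T$. The total correlation is $\Omega(\sqrt{nT}/\log n)$ for $n\le T\le n^3/\log^2n$. In this range, Theorem 3 is tight up to a factor $O(\log^2n)$.

### 6.2. Payoffs against a Team

Define $v_D\equiv0$ and, for $t=D-1,\dots,0$,

$$Q_t(s,a)=u(s,a)+\sum_{s'}p(s'|s,a)v_{t+1}(s'),\qquad v_t(s)=\min_x\max_{a_i}\mathbb E_{a_{-i}\sim x}\,Q_t(s,a).$$

Let $v_{\mathrm{ind}}$ be $v_0(s^0)/D$ when $x$ ranges over product distributions. Let $v_{\mathrm{cor}}$ be the same quantity when $x$ ranges over all joint distributions. Finally, let $\mathrm{val}_J(n,T)$ be the largest expected average payoff that a single strategy secures against every profile of $n$-state types.

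**Theorem 4.** If $T\le n$, then $\mathrm{val}_J(n,T)=v_{\mathrm{cor}}$. If $T\ge n\ge\max\{2,D\}$, then, for a constant $C'$ depending only on the game,

$$v_{\mathrm{ind}}-C'\Big(\frac{n\log^2n}T\Big)^{1/4}\le\mathrm{val}_J(n,T)\le v_{\mathrm{ind}}.$$

*Proof.* A maximin strategy always secures $v_{\mathrm{cor}}$. If $T\le n$, the team can draw in advance, independently for every time and state, a joint action from the minimising joint distribution. Each member stores its part and uses its memory as a clock. Averaged over this draw, our payoff is at most $v_{\mathrm{cor}}$, which proves the first claim.

Clocks modulo $D$ suffice to play the minimising product distributions. This proves the upper bound in the second claim.

For the lower bound, first suppose that $\Upsilon$ is known. In each round, let our agent maximise the conditional expectation of $Q_{t\bmod D}$, defined with product distributions, given $H^t$. Let $\varepsilon_t$ be the total variation distance between the conditional law of $a^t_{-i}$ and the product of its marginals. Since $Q$ takes values in $[0,D]$, the maximum is at least $v_{t\bmod D}(s^t)-D\varepsilon_t$.

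Telescoping within each episode, our expected average payoff is at least

$$v_{\mathrm{ind}}-\frac DT\sum_{t<T}\mathbb E\,\varepsilon_t\ \ge\ v_{\mathrm{ind}}-D\Big(\frac1{2T}\sum_{t<T}\mathrm{Cor}(a^t_{-i}|H^t)\Big)^{1/2},$$

by the inequalities of Pinsker and Jensen. Theorem 3 now gives the stated bound for every $\Upsilon$.

Our agent has finitely many pure $T$-round strategies, and each profile of types defines a bounded vector of payoffs against them. The minimax theorem, applied to the closed convex hull of these vectors, gives one mixed strategy that achieves the bound against every profile. □

**Example 3.** Three players repeatedly choose bits. Our agent receives 0 if both other players choose the bit opposite to ours, and 1 otherwise. Here $v_{\mathrm{cor}}=1/2$ and $v_{\mathrm{ind}}=3/4$. Against unknown $n$-state types, we can secure only $1/2$ in $n$ rounds, but $3/4-o(1)$ once $T/(n\log^2n)\to\infty$.

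## 7. Conclusion

Unknown finite-state types conceal randomness and correlation on different time scales. A single type can make its randomness count $1/\alpha$ times over for $n^{1+\alpha}$ rounds, so its advantage fades gradually until $n^2$. A team can profit from correlation for only $n^{1+o(1)}$ rounds, however much private randomness it has.

These results have two implications for the type-based method. First, the optimal payoff guarantee does not require the truth to be among the hypothesised types. A product posterior over sparse types attains it, provided the planning step puts a price on surprise. Second, correlated types may matter for inference, but the resulting predictions of joint actions are close to independent, on average, long before they need be accurate.

Several questions remain. Algorithm 1 uses exponentially many types, and we do not know what can be secured in polynomial time. The strategy in Theorem 4 comes from the minimax theorem, and an explicit one would be useful. We also leave open whether $n\log^2n$ can be reduced to the $n\log n$ of deterministic types. Finally, both results assume that all actions are observed.
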